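# Energy Minimization Under Label Counts: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lim, Jung and Kohli state that any nonnegative pairwise energy on a grid can be minimized within relative error ε, under every label count, in polynomial time for fixed ε and a fixed number of labels. We do not prove this at full strength, because it is false unless P = NP, already for two labels. We also show unconditionally that their algorithm has an unbounded approximation ratio. We then give a short proof of a corrected theorem, within their time bound, for any fixed number of labels. For arbitrary potentials, the error is at most ε times the sum of the ranges of the pairwise potentials. For nonnegative potentials, the original relative guarantee follows when each pairwise potential varies by a factor of at most two, and its analogue for maximization follows with no further condition.

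## 1 Introduction

A segmentation is often required to have a prescribed size. In a labeling model, this requirement fixes how many pixels receive each label. The main theorem of Lim, Jung and Kohli [1] concerns energy minimization under such constraints. In the notation of Section 2, it asserts the following.

**Claim A ([1], Theorem 1).** *For arbitrary nonnegative potentials on a grid with $N$ vertices and $k$ labels, ε-approximations for all label counts can be found deterministically in time*

$$O\left(Nk^{1/\varepsilon}(1/\varepsilon)^{2k+2}+N^k(1/\varepsilon)^2\right).$$

Any proof of Claim A would prove P = NP. This paper shows why, and gives a short proof of a corrected statement.

**Related Work** Deleting a periodic family of edges and solving the pieces exactly is an instance of the shifting technique of Baker [2] and of Hochbaum and Maass [3]. Jung and Shah [4] used edge deletion for MAP inference. The work closest to ours, besides [1], is that of Fox-Epstein, Levin and Meierfrankenfeld [5]. They use shifting to *maximize* a sum of nonnegative potentials on a planar graph, without label counts. Our error bound is a variant of their averaging argument.

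Building on Wang [6], they also show that the corresponding minimization problem has no polynomial-time multiplicative approximation unless P = NP; see also Li, Shekhovtsov and Huber [7]. These planar hardness results use at least three labels and have no count constraints. Our reduction uses the same principle, namely that a multiplicative approximation must recognize an optimum of zero.

**Constraints on Label Counts** For binary submodular energies, parametric maxflow [8] finds exact solutions for some counts, but need not reach all of them. The algorithm DD of [1] reaches every count by computing a table for each block of the grid and merging the tables. We keep this design. To speed up the merging, we adapt an exchange argument of Eisenbrand and Weismantel [9].

**Our Results** Throughout, $k\ge2$ is fixed.

- Theorem 1 gives an additive guarantee for arbitrary potentials on a grid, within the time bound of Claim A.
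- Corollary 1 recovers Claim A when every pairwise potential satisfies $\max\phi_e\le2\min\phi_e$. It also gives the maximization version for all nonnegative potentials.
- Theorem 2 shows that the unrestricted Claim A implies P = NP.
- Proposition 1 shows that DD fails even on binary weighted Potts energies, and locates the incorrect inequality in [1].

The simplification comes from replacing each deleted potential by its maximum instead of by zero. This gives upper bounds on the energy, and the error analysis becomes one chain of inequalities. We also need only $1/\varepsilon$ decompositions instead of $1/\varepsilon^2$. For two labels, the elementary proof in Section 3 already meets the time bound of Claim A. For more labels, the merging step costs more than [1] accounts for, and one further lemma removes the excess.

### 1.1 Organization

Section 2 fixes notation. Section 3 contains the corrected theorem and its algorithm, Section 4 the negative results, and Section 5 a remaining question. Appendix I gives the hardness reduction and Appendix II the faster merging.

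## 2 Preliminaries and Setup

**Energy Minimization** Let $G=(V,E)$ be the $n\times n$ grid, let $N=n^2$, and let the labels be $0,\dots,k-1$. An assignment $\mathbf x$ has energy

$$H(\mathbf x)=\sum_{v\in V}\phi_v(x_v)+\sum_{e\in E}\phi_e(\mathbf x),$$

where $\phi_e$ depends only on the labels at the two ends of $e$. Potentials are real numbers of either sign unless stated otherwise. We write $M_e=\max\phi_e$.

**Definition 1 (label count).** *The count of an assignment is the vector $C$ whose entry $C_j$ is the number of vertices labeled $j$. The assignments on $V$ with count $C$ form the set $\mathcal R(C)$, and $\mathbf x^*(C)$ denotes a minimizer of $H$ on this set.*

A set of $q$ vertices has at most $(q+1)^{k-1}$ possible counts.

**Definition 2 (ε-approximation).** *For $H\ge0$ and $0<\varepsilon<1$, an ε-approximation for $C$ is any $\hat{\mathbf x}\in\mathcal R(C)$ with $(1-\varepsilon)H(\hat{\mathbf x})\le H(\mathbf x^*(C))$.*

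Our time bounds charge unit cost for table operations and for adding or comparing energy values. Constants in $O(\cdot)$ depend only on $k$.

## 3 A Shifting Algorithm for Energy Minimization

**Theorem 1.** *Fix $k\ge2$. Given $0<\varepsilon<1$ and arbitrary real potentials on the grid, a deterministic algorithm finds, for every count $C$, an assignment $\hat{\mathbf x}\in\mathcal R(C)$ such that*

$$H(\hat{\mathbf x})\le H(\mathbf x)+\varepsilon\sum_{e\in E}\bigl(M_e-\phi_e(\mathbf x)\bigr)\qquad\text{for all }\mathbf x\in\mathcal R(C).\tag{1}$$

*Its total running time is $O\left(Nk^{1/\varepsilon}(1/\varepsilon)^{2k-1}+N^k\right)$.*

Put $m=\lceil1/\varepsilon\rceil$. For $s=0,\dots,m-1$, let $F_s$ consist of the edges from $(a,b)$ to $(a+1,b)$ with $a\equiv s$, and the edges from $(a,b)$ to $(a,b+1)$ with $b\equiv s \pmod m$. The sets $F_s$ partition $E$. The components of $G-F_s$ are rectangles with at most $m$ vertices on each side, which we call *blocks*.

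**Shifted Upper Bounds**

- Inputs: $H$ and $m$.
1. For each $s$, form $H_s$ from $H$ by replacing $\phi_e$ with the constant $M_e$ for every $e\in F_s$.
2. For each $s$ and $C$, find a minimizer $\mathbf x_s$ of $H_s$ on $\mathcal R(C)$.
- Output: for each $C$, the $\mathbf x_s$ for which $H_s(\mathbf x_s)$ is smallest.

*Proof of Theorem 1.* We have $H\le H_s$ for every $s$, and each edge is altered in exactly one $H_s$. Hence, for all $\mathbf x\in\mathcal R(C)$,

$$H(\hat{\mathbf x})\le\min_sH_s(\mathbf x_s)\le\frac1m\sum_sH_s(\mathbf x)=H(\mathbf x)+\frac1m\sum_{e\in E}\bigl(M_e-\phi_e(\mathbf x)\bigr).$$

The last sum is nonnegative, so (1) follows.

It remains to carry out step 2. Fix $s$. Up to a constant, $H_s$ is the sum of the energies of the separate blocks. For a union $R$ of blocks, let $g_R(c)$ be the least sum of block energies over assignments on $R$ with count $c$, and let it be $\infty$ if $c$ is not a count on $R$. We need the table $g_V$.

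**One block.** Label a block $B$ one vertex at a time, row by row. The labeled neighbors of the next vertex lie among the last $m$ vertices labeled. So if two partial assignments have the same count and the same last $m$ labels, every continuation adds the same energy to both and gives the same final count. It therefore suffices to keep a cheapest partial assignment of each such type, and to extend it in the $k$ possible ways.

At each step there are $O(k^mm^{2k-2})$ types, and each extension takes constant time. At the end we minimize over the last labels to get $g_B$. All the blocks together take $O(Nk^mm^{2k-2})$ time.

**Merging.** For disjoint unions of blocks $P$ and $Q$,

$$g_{P\cup Q}(C)=\min_a\bigl[g_P(a)+g_Q(C-a)\bigr].\tag{2}$$

Add the blocks one at a time. Since $|B|\le m^2$, adding $B$ costs

$$O(N^{k-1}|B|^{k-1})=O(N^{k-1}|B|\,m^{2k-4}).$$

Thus merging takes $O(N^km^{2k-4})$ time. With back pointers, each of the $O(N^{k-1})$ outputs can be written in $O(N)$ time.

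Summing over the $m$ shifts gives the running time

$$O\left(Nk^mm^{2k-1}+N^km^{2k-3}\right).\tag{3}$$

For $k=2$ this is already within the bound of Claim A. For every fixed $k$, Appendix II evaluates (2) faster and replaces the second term of (3) by $N^k$, which completes the proof. ∎

In [1], merging is assigned the cost $O(N^k)$ per decomposition. That estimate omits the factor $m^{2k-4}$ above, which matters when $k\ge3$.

**Corollary 1.** *Fix $k\ge2$. Each of the following guarantees can be achieved for all counts on the grid within the time of Theorem 1.*

*(a) For arbitrary potentials,*
$$H(\hat{\mathbf x})\le H(\mathbf x^*(C))+\varepsilon\sum_e(\max\phi_e-\min\phi_e).$$

*(b) If all potentials are nonnegative and $\max\phi_e\le\rho\min\phi_e$ on every edge, where $\rho\ge1$, then*
$$H(\hat{\mathbf x})\le\bigl(1+(\rho-1)\varepsilon\bigr)H(\mathbf x^*(C)).$$
*In particular, Claim A holds when $\rho\le2$.*

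*(c) For arbitrary nonnegative potentials, the maximization problem has the guarantee*
$$H(\hat{\mathbf x})\ge(1-\varepsilon)\max_{\mathbf x\in\mathcal R(C)}H(\mathbf x).$$

*Proof.* Part (a) is immediate from (1). In (b), the sum in (1) is at most $(\rho-1)H(\mathbf x)$, and for $\rho\le2$ we use $(1-\varepsilon)(1+\varepsilon)\le1$. For (c), apply Theorem 1 to $-H$. The sum in (1) then becomes $\sum_e(\phi_e(\mathbf x)-\min\phi_e)$, which is at most $H(\mathbf x)$. ∎

For $\rho>2$, running the algorithm with $\varepsilon/(\rho-1)$ in place of $\varepsilon$ gives ε-approximations, with the corresponding increase in time.

## 4 Limits of Multiplicative Approximation

**Theorem 2.** *For each fixed $k\ge2$, it is NP-hard to decide whether $H(\mathbf x^*(C))=0$, given a count $C$ and a grid energy whose potentials take values in $\{0,1\}$. Consequently, if Claim A holds for even one fixed $k\ge2$ and one fixed $\varepsilon\in(0,1)$, then P = NP.*

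The reduction is in Appendix I. The consequence follows because an ε-approximation has energy zero exactly when the optimum does, and the time in Claim A is polynomial for fixed $k$ and $\varepsilon$.

Requiring strictly positive potentials does not help. Add $(1-\varepsilon)/(3N)$ to each of the fewer than $3N$ potentials. If the original optimum was zero, every ε-approximation now has energy below 1, and hence has original energy zero. So the bound on $\rho$ in Corollary 1(b) cannot be replaced by positivity alone, unless P = NP.

The failure of DD itself needs no complexity assumption. For $m=1/\varepsilon$, DD considers every pair of offsets and deletes every $m$-th horizontal and vertical layer of edges. For each resulting decomposition $D$, it finds a minimizer $\hat{\mathbf x}_D\in\mathcal R(C)$ of the energy $H_D$ that omits the deleted edges. It returns the candidate $\hat{\mathbf x}$ of least true energy.

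**Proposition 1.** *Let $m=1/\varepsilon\ge2$ be an integer, let $n>m$, and let $W>1$. There are a binary weighted Potts energy on the $n\times n$ grid and a count for which the optimum is at most 1, while DD returns energy at least $W$ under any tie-breaking rule.*

*Proof.* Give each edge of the first column cost $W$ when its ends have different labels. Charge 1 if the top vertex of this column has label 0, and charge 1 if its bottom vertex has label 1. Set all other costs to zero, and require exactly $n$ ones. Placing these ones in the first column costs 1.

Every decomposition $D$ deletes an edge of the first column. Label this column 1 above that edge and 0 below it, and put the remaining ones in the second column. This shows that the minimum of $H_D$ on $\mathcal R(C)$ is zero. Every candidate $\hat{\mathbf x}_D$ therefore labels the top vertex 1 and the bottom vertex 0. It disagrees across some edge of the column, so its true energy is at least $W$. ∎

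The faulty step in [1] is the first inequality of display (6) in its Appendix I, which reads

$$\sum_DH_D(\hat{\mathbf x})\le\sum_DH_D(\hat{\mathbf x}_D).$$

Since $\hat{\mathbf x}_D$ minimizes $H_D$, the valid inequality is the reverse one. In our example the right side is zero. The left side is at least $W$, because every edge survives in some decomposition.

## 5 Discussion and Future Work

On grids with a fixed number of labels, the method of [1] yields an additive guarantee for every pairwise energy. It yields a relative guarantee for nonnegative maximization, and for nonnegative minimization when the pairwise potentials have bounded ratio. Unless P = NP, no polynomial-time method yields a relative guarantee for unrestricted minimization.

We leave open whether some other approximation scheme exists for nonnegative binary submodular energies under exact counts. Proposition 1 rules out DD for this class, but the reduction for Theorem 2 uses potentials that are not submodular. The question is related to planar minimum bisection, for which Fox, Klein and Mozes [10] give a scheme that relaxes the count.

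## Appendix I

We prove the hardness statement of Theorem 2 from two published facts.

- Given a planar graph $\Gamma$ of maximum degree at most 3 and an integer $0\le r\le|V(\Gamma)|$, it is NP-complete to decide whether $\Gamma$ has an independent set of size $r$. This is the complement form of the vertex cover result in [11].
- A planar graph of maximum degree at most 4 can be drawn in polynomial time on a grid of polynomial size, with its vertices at distinct grid points and its edges as grid paths that meet only at common endpoints [12, 13].

Draw $\Gamma$ in this way, and assign the interior points of each path to one of its two ends. Then replace every grid point by a $2\times2$ cell of pixels. We obtain disjoint connected pixel sets $T_u$, for $u\in V(\Gamma)$, of even sizes $2t_u$. For each edge $uw$ of $\Gamma$, choose a grid edge joining $T_u$ to $T_w$.

Mark any $t_u-1$ pixels of each $T_u$. Write $y_p=1-x_p$ for marked pixels and $y_p=x_p$ for all others. The energy charges 1 for each violation of the following conditions, and has no other costs.

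1. Pixels in the sets $T_u$ have label 0 or 1, and all other pixels have label 0.
2. Adjacent pixels $p,q$ in the same $T_u$ have $y_p=y_q$.
3. No chosen grid edge $pq$ has $y_p=y_q=1$.

Each condition concerns one vertex or one edge of the grid, and no edge occurs twice, so the potentials take values in $\{0,1\}$.

The assignments of energy zero correspond exactly to the independent sets $S$ of $\Gamma$, with $y=1$ on $T_u$ for $u\in S$ and $y=0$ elsewhere. The set $T_u$ contains $t_u+1$ pixels labeled 1 if $u\in S$, and $t_u-1$ otherwise. Take

$$C_1=2r+\sum_u(t_u-1),\qquad C_0=N-C_1,\qquad C_j=0\quad(j\ge2).$$

Then $H(\mathbf x^*(C))=0$ if and only if $\Gamma$ has an independent set of size $r$. ∎

## Appendix II

We give the faster evaluation of (2). We use the Steinitz lemma with the constant of [14]: *vectors in $\mathbb R^k$ that sum to zero and have norm at most $\Delta$, in any given norm, can be ordered so that all partial sums have norm at most $k\Delta$.*

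Fix a shift and a union $R$ of blocks. Call an assignment on $R$ *optimal* if it attains $g_R$ for its own count. Put $L=(2km^2+1)^k$.

**Lemma 1.** *Let $C$ and $C'$ be counts on $R$ with $\|C-C'\|_\infty\le1$, and let $\mathbf x$ be optimal with count $C$. Some optimal assignment with count $C'$ differs from $\mathbf x$ on at most $L$ blocks.*

*Proof.* Choose an optimal $\mathbf y$ with count $C'$ that differs from $\mathbf x$ on the fewest blocks, say $B_1,\dots,B_r$. Let $\delta_i$ be the count of $\mathbf y$ on $B_i$ minus the count of $\mathbf x$ on $B_i$.

No nonempty subfamily of $\delta_1,\dots,\delta_r$ sums to zero. Otherwise, exchanging $\mathbf x$ and $\mathbf y$ on the corresponding blocks would preserve both counts and the sum of the two energies. Both new assignments would then be optimal, contradicting the choice of $\mathbf y$.

Adjoin $\delta_0=C-C'$. The $r+1$ vectors now sum to zero and have $\ell_\infty$-norm at most $m^2$. Order them so that their $r+1$ nonempty partial sums lie in $[-km^2,km^2]^k$. Two equal partial sums would split the vectors into two nonempty families with zero sum, and one of these would omit $\delta_0$. So the partial sums are distinct integer points, and $r+1\le L$. ∎

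Now let $R=P\cup Q$ as in (2), and suppose that $a$ attains the minimum for $C$. Then $a$ is the count on $P$ of an optimal assignment. By Lemma 1, whenever $\|C-C'\|_\infty\le1$, the minimum for $C'$ is attained by some $a'$ with $\|a'-a\|_\infty\le Lm^2$. The entries of $a'$ sum to $|P|$, so there are at most

$$(2Lm^2+1)^{k-1}=O(m^{2k^2-2})$$

candidates to try.

Process the counts on $R$ in decreasing order of $C_0$. The first count, $(|R|,0,\dots,0)$, has only one feasible $a$. Every later count is within distance 1 of a count already processed, obtained by moving one unit to label 0. The whole table $g_R$ therefore takes $O(m^{2k^2-2}|R|^{k-1})$ time.

Merge the blocks along a balanced binary tree. It has $O(\log N)$ levels, and the regions on each level are disjoint. Put $\gamma=2k^2-1$. Over all $m$ shifts, merging takes time

$$O(m^\gamma N^{k-1}\log N)=O(m^\gamma N^{k-1/2})=O(N^k+m^{2k\gamma}).$$

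The last step follows by considering separately the cases $m^\gamma\le\sqrt N$ and $m^\gamma>\sqrt N$.

For fixed $k\ge2$ we have $m^{2k\gamma}=O(k^m)$, with a large constant depending only on $k$, so this term is absorbed by the cost of the block tables. Back pointers still recover each output in $O(N)$ time. The total is $O(Nk^mm^{2k-1}+N^k)$, which is the bound in Theorem 1. ∎
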